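# A Short Proof for Linear SVM in Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two univariate Gaussian classes with a common variance, Jeon (2013) proved that the population linear support vector machine (SVM) has a unique solution, and determined exactly when its slope is zero. In that case no tuning parameter makes the SVM consistent. We obtain the whole result from one elementary inequality and the intermediate value theorem, without differentiating the risk or proving it coercive or strictly convex. The proof also locates the decision boundary. This settles Jeon's conjecture that the linear SVM is inconsistent whenever the prior probabilities differ.

**Keywords:** Consistency for classification, degeneracy, hinge loss, Mills ratio, support vector machines.

## 1. Introduction

In binary classification a label $Y\in\{-1,1\}$ is to be predicted from an input $X$, which in this note is real valued. Write $\pi_1=\mathrm{pr}(Y=1)$, $\pi_0=\mathrm{pr}(Y=-1)$ and $p(x)=\mathrm{pr}(Y=1\mid X=x)$. The smallest possible misclassification probability, denoted by $L_B$, is attained by the Bayes rule $\mathrm{sign}\{p(x)-1/2\}$. A procedure is consistent if its misclassification probability tends to $L_B$ as the sample grows.

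Given independent copies $(x_i,y_i)$ of $(X,Y)$ and a tuning parameter $\lambda_n\ge0$, the linear SVM (Cortes and Vapnik, 1995) uses the rule $\mathrm{sign}(\hat\alpha_nx+\hat\beta_n)$, where $(\hat\alpha_n,\hat\beta_n)$ is any minimizer of

$$
\lambda_n\alpha^2+\frac1n\sum_{i=1}^n\{1-y_i(\alpha x_i+\beta)\}_+ \tag{1.1}
$$

and $v_+=\max(v,0)$. For Gaussian classes with a common variance the Bayes rule is also linear. Nevertheless, Jeon (2013, Proposition 3) showed that the population SVM ignores $x$ exactly when the priors are sufficiently unbalanced, whatever the tuning parameter. That proof obtains existence from coercivity and compactness, uniqueness from a Hessian determinant, and the two directions of the criterion from a lower bound and from derivatives along selected paths.

Several other works are close to this result. Rifkin *et al.* (1999) characterized the finite samples for which the SVM has zero slope, and Crisp and Burges (1999) gave a related description by soft convex hulls. Koo *et al.* (2008) studied the unpenalized population problem through its gradient and Hessian, with equally likely Gaussian classes as an example. More recently, Chang *et al.* (2026, Lemma 3.3) gave a necessary and sufficient condition for the unpenalized problem to have a unique solution with positive slope in a general binary choice model. Their condition compares two class tails of equal probability, and their development also uses the gradient and Hessian. Their lemma does not cover a positive penalty or identify the solution when the condition fails.

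We use tails of equal probability to bound the risk from below by a function of the slope alone. This is the familiar weak duality of the SVM, although no duality theorem is needed. The simplification comes from the equality case of the bound, which singles out one point. Existence, uniqueness and both directions of the criterion then follow together. Section 2 gives this proof and its consequences for consistency. Section 3 compares it with the earlier arguments.

## 2. Solution and Consistency of Linear SVM

Let $\pi_0,\pi_1>0$. In standardized form the model is $X\mid\{Y=-1\}\sim N(0,1)$ and $X\mid\{Y=1\}\sim N(\theta,1)$, with $\theta>0$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $\phi(\infty)=0$, $\Phi(\infty)=1$ and $\Phi^{-1}(1)=\infty$. For $\lambda\ge0$, a *solution* is a minimizer over $\mathbb R^2$ of

$$
\begin{aligned}
R(\alpha,\beta)&=\lambda\alpha^2+E\{1-Y(\alpha X+\beta)\}_+\\
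&=\lambda\alpha^2+\pi_1E(1-\beta-\alpha\theta-|\alpha|Z)_++\pi_0E(1+\beta-|\alpha|Z)_+ .
\end{aligned} \tag{2.1}
$$

The second line uses the symmetry of $Z$.

Replacing $(X,Y)$ by $(\theta-X,-Y)$ and $(\alpha,\beta)$ by $(\alpha,-\beta-\alpha\theta)$ exchanges the priors and preserves both $\alpha$ and $Y(\alpha X+\beta)$. We may therefore assume in all proofs that $\pi_1\le\pi_0$.

**Lemma 1.** *For $u\in\mathbb R$, $\alpha\ge0$ and $-\infty<t\le\infty$,*

$$
E(u-\alpha Z)_+\ \ge\ u\Phi(t)+\alpha\phi(t).
$$

*For finite $t$, equality holds if and only if $u=\alpha t$. For $t=\infty$, it holds if and only if $\alpha=0$ and $u\ge0$.*

**Proof:** Take expectations in $(u-\alpha Z)_+\ge(u-\alpha Z)1\{Z<t\}$, using $E[Z1\{Z<t\}]=-\phi(t)$. Since $\phi$ is positive on $\mathbb R$, equality means that the affine function $u-\alpha z$ is nonnegative for $z<t$ and nonpositive for $z>t$. This gives the stated conditions. □

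In particular, the equality case with $\alpha=1$ shows that

$$
h(u):=u\Phi(u)+\phi(u)=E(u-Z)_+>0. \tag{2.2}
$$

The main result follows. It comprises Propositions 1 and 3 of Jeon (2013).

**Proposition 1.** *For every $\lambda\ge0$, a solution $(\bar\alpha,\bar\beta)$ to (2.1) exists, and the following hold.*

*(a) $\bar\alpha\ge0$.*

*(b) When $\pi_1\ne\pi_0$, we have $\bar\alpha=0$ if and only if*

$$
\min\left\{\frac{\pi_1}{\pi_0},\frac{\pi_0}{\pi_1}\right\}(u+\theta)\le u\Phi(u)+\phi(u)\quad\text{for all }u\in\mathbb R. \tag{2.3}
$$

*(c) When $\pi_1=\pi_0$, condition (2.3) fails and $\bar\alpha>0$.*

*(d) There is only one solution.*

**Proof:** Changing $\alpha>0$ to $-\alpha$ strictly increases the middle term in the second line of (2.1) and leaves the other terms unchanged. This gives (a), and it suffices to minimize over $\alpha\ge0$.

*The lower bound.* For $0<m\le\pi_1$, define $s$, $t$ and $D(m)$ by

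$$
\pi_1\Phi(s)=\pi_0\Phi(t)=m,\qquad D(m)=m\theta-\pi_1\phi(s)-\pi_0\phi(t). \tag{2.4}
$$

Apply Lemma 1 to the two expectations in (2.1), at $s$ and at $t$ respectively. The terms in $\beta$ cancel, leaving

$$
R(\alpha,\beta)\ \ge\ 2m+\lambda\alpha^2-D(m)\alpha\qquad(\alpha\ge0,\ \beta\in\mathbb R). \tag{2.5}
$$

*Condition (2.3) is equivalent to $D(\pi_1)\le0$.* Put $r=\pi_1/\pi_0$ and $q=\Phi^{-1}(r)$, so that $D(\pi_1)=\pi_0\{r\theta-\phi(q)\}$. Condition (2.3) says that $r\theta\le h(u)-ru$ for all $u$. If $r<1$, Lemma 1 and (2.2) give $h(u)-ru\ge\phi(q)$, with equality at $u=q$, and the equivalence follows. If $r=1$, then $D(\pi_1)>0$, and (2.3) fails because $h(u)-u\le\phi(u)<\theta$ for large $u$.

*The case $D(\pi_1)\le0$.* Take $m=\pi_1$, so that $s=\infty$ and $t=q<\infty$. By (2.5),

$$
R(\alpha,\beta)\ge2\pi_1=R(0,-1).
$$

By Lemma 1, equality requires $\alpha=0$ and $1+\beta=\alpha q$. Thus $(0,-1)$ is the unique solution.

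*The case $D(\pi_1)>0$.* On $(0,\pi_1)$ the function $W(m)=\theta+s+t$ increases strictly and continuously from $-\infty$ to $\infty$. At its zero $m_0$ we have $\theta=-s-t$, and hence

$$
D(m_0)=-\pi_1h(s)-\pi_0h(t)<0 .
$$

So the continuous function $D-4\lambda/W$ on $(m_0,\pi_1)$ is negative near $m_0$, and it tends to $D(\pi_1)>0$ at $\pi_1$. Fix a zero $m$ of this function and set

$$
\bar\alpha=\frac{2}{\theta+s+t}>0,\qquad\bar\beta=\bar\alpha t-1 . \tag{2.6}
$$

Then $D(m)=2\lambda\bar\alpha$, and (2.5) becomes

$$
R(\alpha,\beta)\ \ge\ 2m-\lambda\bar\alpha^2+\lambda(\alpha-\bar\alpha)^2\ \ge\ 2m-\lambda\bar\alpha^2 .
$$

By Lemma 1, the first inequality is an equality exactly when $1-\beta-\alpha\theta=\alpha s$ and $1+\beta=\alpha t$. Adding these equations shows that $(\bar\alpha,\bar\beta)$ is the one point satisfying both. The second inequality is an equality there as well. Thus $(\bar\alpha,\bar\beta)$ is the unique solution.

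The two cases prove existence, (b), (c) and (d). □

**Remark 1.** The proof gives the closed form $\theta\le\phi\{\Phi^{-1}(r)\}/r$ of (2.3), where $r=\min(\pi_1/\pi_0,\pi_0/\pi_1)$. This is Remark 1 of Jeon (2013). When the condition fails, the margin $\{x:|\bar\alpha x+\bar\beta|\le1\}$ is the interval $[-t,\theta+s]$. Its width is $W(m)$, and its midpoint is the SVM boundary

$$
c=-\frac{\bar\beta}{\bar\alpha}=\frac\theta2+\frac{s-t}{2}. \tag{2.7}
$$

For comparison, the Bayes rule is $\mathrm{sign}(x-c_B)$ with

$$
c_B=\frac\theta2+\frac1\theta\log\frac{\pi_0}{\pi_1}. \tag{2.8}
$$

To pass to samples, Jeon (2013) quotes a theorem of Li and Duan (1989). We include the standard convexity argument instead, in a form that allows $\lambda_n$ to depend on the data and to diverge.

**Theorem 1.** *With probability one, the following hold for all choices of $\lambda_n\ge0$ and of minimizers of (1.1), and along every subsequence.*

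*(a) If $\lambda_n\to\lambda<\infty$, then $(\hat\alpha_n,\hat\beta_n)$ tends to the solution to (2.1).*

*(b) If $\lambda_n\to\infty$ and $\pi_1<\pi_0$, then $(\hat\alpha_n,\hat\beta_n)\to(0,-1)$.*

**Proof:** Let $H_n(\alpha,\beta)$ be the average in (1.1), and let $H$ be its expectation. By the strong law, almost surely $H_n\to H$ at all rational points and the Lipschitz constants $1+n^{-1}\sum_i|x_i|$ of the $H_n$ stay bounded. On this event $H_n\to H$ uniformly on compact sets.

(a) By uniqueness, the minimum of $R$ on any fixed circle centered at the solution exceeds its value at the center. The same is eventually true of (1.1). Since (1.1) is convex, all its minimizers then lie inside the circle.

(b) Comparison with $(0,0)$ gives $\lambda_n\hat\alpha_n^2\le1$, so $\hat\alpha_n\to0$. Now $\hat\beta_n$ minimizes the convex function $H_n(\hat\alpha_n,\cdot)$. Its limit $\pi_1(1-\beta)_++\pi_0(1+\beta)_+$ has the unique minimizer $-1$, and the argument in (a) applies in one dimension. □

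Let $L(\alpha,\beta)=\mathrm{pr}\{Y(\alpha X+\beta)\le0\}$ be the misclassification probability, and put $L_n=L(\hat\alpha_n,\hat\beta_n)$. At any $(\alpha,\beta)\ne(0,0)$ we have $\alpha X+\beta\ne0$ almost surely, so $L$ is continuous there. At such a point, $L-L_B$ is the integral of $|2p-1|$, under the law of $X$, over the set where the rule differs from the Bayes rule. Hence $L(\alpha,\beta)=L_B$ if and only if $\alpha>0$ and $-\beta/\alpha=c_B$.

The next proposition contains both conclusions of Jeon (2013) on consistency, including Proposition 4 of that paper.

**Proposition 2.**

*(a) If $\pi_1=\pi_0$ and $\lambda_n$ is bounded, then $L_n\to L_B$ almost surely.*

*(b) If (2.3) holds, then $L_n\to\min(\pi_0,\pi_1)>L_B$ almost surely, however $\lambda_n$ is chosen.*

**Proof:** Every subsequence has a further subsequence along which $\lambda_n$ converges in $[0,\infty]$. It suffices to find the limit of $L_n$ along the latter, using Theorem 1.

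In (a), the limit of $\lambda_n$ is finite. The corresponding solution has $\bar\alpha>0$ and $s=t$, so $c=\theta/2=c_B$ and $L_n\to L_B$. In (b), the estimates tend to $(0,-1)$, and $L(0,-1)=\pi_1>L_B$. □

This completes the proof of the results of Jeon (2013). That paper also conjectures inconsistency when $\pi_1\ne\pi_0$ and (2.3) fails. By (2.7), the conjecture reduces to a classical inequality of Sampford (1953), which we prove for completeness. The argument is the usual one from reliability theory that a decreasing mean residual life forces a coefficient of variation below one.

**Lemma 2.** *The function $M=\phi/\Phi$ is strictly convex on $\mathbb R$.*

**Proof:** Put $g(u)=h(u)/\Phi(u)=u+M(u)$. Then $M'=-Mg$, and

$$
g'(u)=1-uM(u)-M(u)^2=\mathrm{var}(Z\mid Z<u)>0 .
$$

The functions $h$ and $uh+\Phi$ vanish at $-\infty$ and have derivatives $\Phi$ and $2h$ respectively. Therefore

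$$
uh(u)+\Phi(u)=2\int_{-\infty}^ug(v)\Phi(v)\,dv<2g(u)h(u).
$$

Dividing by $\Phi(u)$ gives $ug+1<2g^2$. Hence $M''=M(g^2-g')=M(2g^2-ug-1)>0$. □

**Proposition 3.**

*(a) If $\pi_1<\pi_0$ and (2.3) fails, then $c>c_B$ for every $\lambda\ge0$.*

*(b) If $\pi_1\ne\pi_0$, then $\liminf_nL_n>L_B$ almost surely, however $\lambda_n$ is chosen.*

**Proof:**

(a) Take $m$, $s$ and $t$ as in (2.6). By (2.4) we have $s>t$, and the inequality $D(m)=2\lambda\bar\alpha\ge0$ reads $M(s)+M(t)\le\theta$. A strictly convex function lies below its chord, so

$$
\log\frac{\pi_0}{\pi_1}=\log\frac{\Phi(s)}{\Phi(t)}=\int_t^sM(u)\,du<(s-t)\frac{M(s)+M(t)}2\le\frac{(s-t)\theta}{2}.
$$

Comparing (2.7) with (2.8) gives $c>c_B$.

(b) Choose a subsequence along which $L_n$ tends to its lower limit and $\lambda_n$ converges in $[0,\infty]$. By Theorem 1 and (a), the estimates tend either to $(0,-1)$ or to a point with $\bar\alpha>0$ and $c>c_B$. At either point $L$ is continuous and exceeds $L_B$. □

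## 3. Discussion

The proof of Proposition 1 consists of the bound (2.5) and a choice of $m$ that makes it sharp. It keeps two observations of Jeon (2013): the comparison of $R(\alpha,\beta)$ with $R(-\alpha,\beta)$, and the tangent line inequality for $h$, which is Lemma 1 with $\alpha=1$. It removes the coercivity estimates, the compactness argument, the first and second partial derivatives, the Hessian determinant, and the three calculations along paths leaving $\alpha=0$.

The equations $\pi_1\Phi(s)=\pi_0\Phi(t)$ and $D(m)=2\lambda\bar\alpha$ are the known first order conditions. Likewise, $D(\pi_1)>0$ is the Gaussian form of Assumption 3.5 of Chang *et al.* (2026). An argument through the gradient must justify the differentiation, prove uniqueness by a further step, and treat separately the point $(0,-1)$, where the risk is not differentiable. The bound (2.5) proves optimality and uniqueness at once for every $\lambda\ge0$, and the degenerate solution is simply its endpoint $m=\pi_1$.

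By Propositions 2 and 3, the linear SVM in this model can be tuned to be consistent if and only if the priors are equal. With unequal priors, the population SVM always assigns a strictly larger region to the majority class than the Bayes rule does. Condition (2.3) describes when that region is the whole line.

## References

Chang, Y., Park, J. Y. and Yan, G. (2026). Using SVM to estimate and predict binary choice models, arXiv:2601.22659.

Cortes, C. and Vapnik, V. (1995). Support-vector networks, *Machine Learning*, **20**, 273–297.

Crisp, D. J. and Burges, C. J. C. (1999). A geometric interpretation of ν-SVM classifiers, In *Advances in Neural Information Processing Systems*, **12**, 244–250.

Jeon, Y. (2013). A note on linear SVM in Gaussian classes, *Communications for Statistical Applications and Methods*, **20**, 225–233.

Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine, *Journal of Machine Learning Research*, **9**, 1343–1368.

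Li, K.-C. and Duan, N. (1989). Regression analysis under link violation, *The Annals of Statistics*, **17**, 1009–1052.

Rifkin, R., Pontil, M. and Verri, A. (1999). A note on support vector machine degeneracy, In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence, **1720**, 252–263, Springer.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions, *The Annals of Mathematical Statistics*, **24**, 130–132.
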